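# Big Batches Must Shrink: The Sample Cost of a Constant Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Big batch SGD enlarges its batch whenever the gradient estimate is too noisy, and never makes it smaller. We determine what this policy costs on smooth convex problems, where classical SGD reaches accuracy $\epsilon$ with $O(\epsilon^{-2})$ samples. Over all methods that maintain a constant signal-to-noise ratio with nondecreasing batches, whatever their stepsizes and search directions, the optimal sample complexity is $\Theta(\epsilon^{-5/2})$. If the batch may be reduced a fixed number $r$ of times, it is $\Theta(\epsilon^{-2-1/(2r+2)})$. The matching method uses batches that only shrink. With unlimited reductions, the signal-to-noise requirement costs only a constant factor.

## 1 Introduction

Consider minimizing a smooth convex expected loss

$$\min_{x\in\mathbb R^d}\ \ell(x):=\mathbb E_{z\sim p}[f(x;z)]. \tag{1}$$

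A batch $\mathcal B$ of independent samples provides the gradient estimate $\nabla\ell_{\mathcal B}(x)=|\mathcal B|^{-1}\sum_{z\in\mathcal B}\nabla f(x;z)$. De, Yadav, Jacobs and Goldstein (2016) fix $\theta\in(0,1)$ and require every batch to satisfy

$$\mathbb E\|\nabla\ell_{\mathcal B}(x)-\nabla\ell(x)\|^2\le\theta^2\,\mathbb E\|\nabla\ell_{\mathcal B}(x)\|^2. \tag{2}$$

Their implementations increase the batch size when an empirical version of (2) fails, and keep the new size afterwards. They prove convergence rates per iteration. Under the Polyak–Łojasiewicz inequality, they also argue that the total number of samples has the same dependence on the accuracy as for classical SGD.

Their update could be improved with momentum, quasi-Newton directions or better stepsizes. In this paper, we ask how sample-efficient *any* method obeying (2) can be. The answer depends on how often the batch size may go down.

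- **Growing batches are polynomially suboptimal.** If the batch size never decreases, the best sample complexity is $\Theta(\epsilon^{-5/2})$.
- **A bounded number of resets does not repair this.** With $r$ decreases, the complexity is $\Theta(\epsilon^{-2-1/(2r+2)})$. The exponents are $5/2,\ 9/4,\ 13/6,\dots$
- **The batch never needs to grow.** Each of these rates is attained with a nonincreasing list of batch sizes fixed in advance.
- **Condition (2) alone is harmless.** With unlimited decreases, a method obeying (2) can be optimal in both samples and iterations.

### 1.1 Related work

Relative error conditions go back to Carter (1991). Byrd et al. (2012) used one to choose batch sizes, and Bollapragada et al. (2018) proposed weaker tests. Friedlander and Schmidt (2012) and Byrd et al. (2012) analyzed geometrically growing batches. The latter analysis gives a noise term of order $L\sigma^2/(\mu^2\epsilon)$ for $L$-smooth, $\mu$-strongly convex problems with gradient variance $\sigma^2$. Berahas et al. (2026) give a recent account of upper bounds for adaptive methods.

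Without (2), the optimal sample complexity is attained by the accelerated method of Lan (2012). Prescribed growing batches attain the $\epsilon^{-2}$ rate up to logarithms (Jofré and Thompson, 2019). Neither method enforces (2).

Recent negative results concern other questions. Vasin and Gasnikov (2026) bound iteration counts under worst-case relative errors. The preprint arXiv:2612.28818 shows that sampling until an empirical test passes need not enforce a relative variance bound. The preprint arXiv:2612.34814 studies adaptive batching for SGD with prescribed stepsizes on quadratics. We know of no earlier result that separates all growing-batch methods obeying (2) from SGD, or that quantifies the value of decreasing the batch size.

Our lower bound puts unequal slopes into the function of Nemirovski and Yudin (1983). It uses local smoothing (Guzmán and Nemirovski, 2015), random rotations (Woodworth and Srebro, 2017), and a radial term for distant queries, as in Diakonikolas and Guzmán (2019).

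Our algorithms build on Lan's analysis and on the fact that acceleration needs only a sign condition at the query point (see Nesterov et al., 2021). We also borrow clipping with an independent sample (Gaash et al., 2025), implicit choice of weights (Monteiro and Svaiter, 2013), and steps proportional to the batch size (Goyal et al., 2017). The main new ingredient is the tilting procedure of Section 4.

## 2 Big Batch Methods

### 2.1 Preliminaries and motivation

We work in arbitrary dimension under two assumptions.

**Assumption 1.** The function $\ell$ is convex, has $L$-Lipschitz gradient, and has a minimizer $x^\star$ with $\|x^\star\|\le R$. We write $\ell^\star=\ell(x^\star)$.

**Assumption 2.** The sample gradients are unbiased, and $V(x):=\mathbb E\|\nabla f(x;z)-\nabla\ell(x)\|^2\le\sigma^2$ for all $x$, where $\sigma>0$.

For a batch of size $K$ we have $\mathbb E\|\nabla\ell_{\mathcal B}(x)\|^2=\|\nabla\ell(x)\|^2+V(x)/K$. Hence (2) is equivalent to

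$$K\|\nabla\ell(x)\|^2\ge\tau V(x),\qquad \tau:=\frac{1-\theta^2}{\theta^2}. \tag{3}$$

We say that $(x,K)$ *passes* if (3) holds. For a target accuracy $\epsilon$, put

$$\kappa=\frac{LR^2}{\epsilon},\qquad S=\frac{\sigma^2R^2}{\epsilon^2}.$$

Accelerated SGD uses $O(\sqrt\kappa+S)$ samples. A point that is not yet $\epsilon$-optimal can have a gradient of order $\epsilon/R$, and there (3) can demand order $S$ samples in one batch. One such batch is affordable. The loss comes from keeping that size after the gradients have become larger.

### 2.2 A general template

**Definition 1.** A *big batch method* is a possibly randomized procedure that knows $L,R,\sigma,\epsilon,\theta$. It adaptively performs two kinds of operation and then returns a point $\hat x$.

1. **Test.** Choose any $(x,K)$ and learn whether it passes. This is free.
2. **Step.** Choose a passing pair $(x_t,K_t)$ and receive the values and gradients at $x_t$ of $K_t$ fresh losses. This costs $K_t$ samples.

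The number of operations must have a finite bound that is independent of the problem and its dimension. A *cut* is an index $t$ with $K_{t+1}<K_t$. The method *solves* a problem if $\ell(\hat x)-\ell^\star\le\epsilon$ with probability at least $2/3$.

There is no restriction on how the points are chosen. Free tests correspond to the assumption, made in the theorems of De et al., that a batch size satisfying (2) can be found. Corollaries 2 and 3 treat tests computed from data.

Let $n_r$ be the smallest sample budget with which a method making at most $r$ cuts solves every problem satisfying Assumptions 1 and 2. Let $n_\infty$ be the same quantity with no limit on cuts.

**Theorem 1.** *There are constants $c,C>0$, depending only on $\theta$, such that for all $\kappa\ge324$, $S>0$ and integers $r\ge0$,*

$$\frac{c}{r+1}\Big(\sqrt\kappa+\kappa^{\frac1{2r+2}}S\Big)\ \le\ n_r\ \le\ C(r+1)^4\Big(\sqrt\kappa+\kappa^{\frac1{2r+2}}S\Big).$$

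*Moreover, $c(\sqrt\kappa+S)\le n_\infty\le C(\sqrt\kappa+S)$.*

For fixed $L,R,\sigma,\theta,r$, this gives $n_r=\Theta(\epsilon^{-2-1/(2r+2)})$. The theorem combines Corollary 1 with Theorems 3 and 4. All proofs are in the Supplementary Material.

## 3 Lower Bound Analysis

We build a function with $m$ hidden directions that must be discovered in order. The early directions are shallow, so discovering them requires large batches.

Take orthonormal vectors $u_1,\dots,u_m$ and weights satisfying

$$w_1\ge\dots\ge w_m\ge\frac1{2m},\qquad \sum_jw_j\le1. \tag{4}$$

Define

$$\phi_0(x)=\|x\|-4,\qquad \phi_j(x)=\frac{\langle u_j,x\rangle}{\sqrt{w_j}}-\frac jm\quad(1\le j\le m),\qquad h_k=\max_{0\le j\le k}\phi_j,$$

$$\Phi_k(x)=\min_y\big\{h_k(y)+8m^2\|x-y\|^2\big\}+\frac{\|x\|^2}{16},\qquad \Phi=\Phi_m.$$

The function $\Phi_k$ involves only $u_1,\dots,u_k$. Call $x$ *$k$-blind* if $|\langle u_j,x\rangle|\le\xi\|x\|$ for all $j>k$, where $\xi=(20m\sqrt{2m})^{-1}$.

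**Lemma 1.** *The function $\Phi$ is $\frac18$-strongly convex, its gradient is $17m^2$-Lipschitz, and its minimizer has norm at most $3$. If $0\le k<m$ and $x$ is $k$-blind, then:*

*(a) if $\|x\|>5$, then $\Phi=\Phi_k$ near $x$;*

*(b) if $\|x\|\le5$, then $\Phi=\Phi_{k+1}$ near $x$ and $\|\nabla\Phi(x)\|\le2/\sqrt{w_{k+1}}$;*

*(c) $\Phi(x)-\min\Phi>1/2$.*

A method can pass the test cheaply by moving far away, but by (a) it learns no new direction there. By (b), each new direction has a price. Thus any nonincreasing profile of batch sizes with total of order $S$ can be forced.

**Theorem 2.** *Let $\kappa\ge324$ and $m=\lfloor\sqrt\kappa/18\rfloor$, and let the weights satisfy (4). Consider the problems*

$$f(x;z)=2\epsilon\,\Phi(3x/R)+\langle z,x\rangle,\qquad z\sim\mathcal N(0,\sigma^2I/d), \tag{5}$$

*over all $d$ and all choices of $u_1,\dots,u_m$. They satisfy Assumptions 1 and 2. If a big batch method solves all of them, then on one of them, with probability at least $1/2$, it takes steps $t_1<\dots<t_m$ with*

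$$K_{t_j}\ge\frac{\tau S}{144}\,w_j\qquad(1\le j\le m). \tag{6}$$

*This remains true if the tests are arbitrary yes/no questions about the problem and the data, and if each step reveals all local information about its losses at $x_t$.*

The last sentence covers Armijo comparisons and the use of Hessians. Spreading the weights over $r+2$ scales gives the lower bounds of Theorem 1.

**Corollary 1.** *With $m$ as above,*

$$n_r\ge\max\Big\{m,\ \frac{\tau S\,m^{1/(r+1)}}{576(r+1)}\Big\},\qquad n_\infty\ge\max\Big\{m,\ \frac{\tau S}{144}\Big\}.$$

**Corollary 2.** *Suppose instead that each batch is a block of $K\ge2$ consecutive points from a data stream whose length is bounded independently of $d$. Suppose a step is allowed when $\theta^2\|\nabla\ell_{\mathcal B}(x)\|^2\ge V_{\mathcal B}/K$, where $V_{\mathcal B}$ is the sample variance, and a rejected batch reveals only its rejection. Then Theorem 2 and Corollary 1 hold with $\tau$ replaced by $(1-\theta)^2/(4\theta^2)$.*

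Corollary 2 needs $\theta<1$, as do the theorems of De et al. It does not cover the value $\theta=1$ used in their experiments.

### 3.1 Comparison to classical SGD

Every loss in (5) is smooth and strongly convex with $\mu=9\epsilon/(4R^2)$, and its gradient is $1$-Lipschitz in $z$. These problems therefore satisfy all five assumptions of De et al.

Given $\mu\le L/144$, choose $R^2=9\epsilon/(4\mu)$. The proof of Corollary 1 shows that, for fixed $r$, any method with $r$ cuts needs

$$\Omega\Big(\Big(\frac L\mu\Big)^{\frac1{2r+2}}\frac{\sigma^2}{\mu\epsilon}\Big)$$

samples on $\mu$-strongly convex problems. Without (2), the optimal noise term is $\sigma^2/(\mu\epsilon)$ (Ghadimi and Lan, 2013).

This is consistent with the $O(1/\epsilon)$ dependence noted by De et al. It shows that the constant in that bound must lose a factor $\sqrt{L/\mu}$ when batches only grow. Without strong convexity, the same loss changes the exponent of $\epsilon$.

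## 4 A Matching Method with Shrinking Batches

To use small batches under (3), a method must approach the optimum while stepping only where the gradient is large. We arrange this by adding a linear term to the objective. At a minimizer of the tilted objective, $\nabla\ell$ equals a prescribed nonzero vector. We look for a long vector of this kind that costs little in objective value.

Condition (3) and the quantities $\kappa,S$ are invariant under rescaling. In this section we choose units with $R=1$ and $\epsilon=100(r+1)$. Let $\mathbb B$ be the unit ball and $\Pi$ the projection onto it. Set

$$s^2=\max(1,\tau)\sigma^2,\qquad N=\lceil2\sqrt L\,\rceil,\qquad M=N^{1/(r+1)},$$

$$G_i=M^{i/2},\qquad K^{(i)}=\big\lceil400(r+1)s^2/G_i^2\big\rceil.$$

The method has phases $i=0,\dots,r$, and every batch in phase $i$ has size $K^{(i)}$. By Assumption 2 and (3),

$$\mathbb E\|\nabla\ell_{\mathcal B}(x)-\nabla\ell(x)\|^2\le\frac{G_i^2}{400(r+1)},\qquad (x,K^{(i)})\text{ fails}\ \Longrightarrow\ \|\nabla\ell(x)\|\le\frac{G_i}{20}. \tag{7}$$

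### 4.1 Tilting and sliding

Write $D(x)=\langle\nabla\ell(x),x-x^\star\rangle$, so that $D(x)\ge\ell(x)-\ell^\star\ge0$. An *anchor* consists of a point $q$, a number $\lambda\in(0,1]$ and a unit vector $u$. It defines

$$v=\lambda\nabla\ell(q),\qquad \delta=\lambda D(q),\qquad F(x)=\ell(x)-\tfrac13\langle v,x\rangle.$$

The anchor is *good* for phase $i$ if $\|v-G_iu\|\le G_i/2$ and $\delta\le\epsilon$. The method knows neither $v$ nor $\delta$. It estimates $\nabla F(x)$ from two fresh batches, by

$$g=\nabla\ell_{\mathcal B}(x)-\tfrac\lambda3\nabla\ell_{\mathcal B'}(q). \tag{8}$$

This estimate is unbiased, with variance at most $G_i^2/360$.

When a desired point $y$ fails the test, we move it along $u$. Put $W=4(3+\epsilon+2L)$.

> **Slide$(y)$.** If $y$ passes, return $y$. Otherwise test $y+Wu$, and give up if it fails. Bisect the segment from $y$ to $y+Wu$, keeping one failing and one passing endpoint, until its length is at most $1/(10L)$. Return the passing endpoint.

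Giving up means that the whole method stops and returns $0$. Phase $0$ has no anchor. There we set $v=u=0$ and $\delta=0$, and omit the second batch in (8). In phase $0$, Slide returns $y$ if it passes. Otherwise the whole method stops and returns $y$.

**Lemma 2.** *For any anchor and all $x$,*

$$F(x)-F(x^\star)\ge\tfrac23(\ell(x)-\ell^\star)-\tfrac\delta3,\qquad \langle\nabla F(x),x-x^\star\rangle\ge\tfrac23D(x)-\tfrac\delta3. \tag{9}$$

*If the anchor is good for phase $i$, then $(q,K^{(i)})$ passes. In that case, for every $y\in\mathbb B+\mathbb R_+u$, Slide returns a passing point $x\in y+\mathbb R_+u$ with*

$$\langle\nabla F(x),x-y\rangle\le0. \tag{10}$$

Because of the sign in (10), sliding adds no error to the usual analyses of SGD and accelerated SGD.

### 4.2 The algorithm

Each phase before the last runs clipped SGD on $F$. If the gradient at a random iterate was not clipped, that iterate is nearly optimal. If it was clipped, the iterate is a steeper anchor, which permits a smaller batch in the next phase.

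> **Algorithm 1: Big batch SGD with at most $r$ cuts**
>
> **For** $i=0,\dots,r-1$:
> 1. Set $T=\lceil G_{i+1}^2\rceil$ and $b_1=0$.
> 2. For $t=1,\dots,T$:
>    - Set $x_t=\mathrm{Slide}(b_t)$.
>    - Draw $\hat g_t=\nabla\ell_{\mathcal B}(x_t)$ and set $\lambda_t=\min(1,G_{i+1}/\|\hat g_t\|)$.
>    - Draw a fresh estimate $g_t$ of $\nabla F(x_t)$ by (8).
>    - Set $b_{t+1}=\Pi(b_t-\lambda_tg_t/T)$.
> 3. Draw $J$ uniformly from $\{1,\dots,T\}$. If $\|\hat g_J\|\le G_{i+1}$, **return** $x_J$.
> 4. Replace the anchor by $(x_J,\lambda_J,\hat g_J/\|\hat g_J\|)$. Give up if $(x_J,K^{(i+1)})$ fails.
>
> **In phase** $r$, set $A_0=0$ and $y_0=b_0=0$. For $t=1,\dots,N$:
> 1. Set $a_t=t/N^2$ and $A_t=A_{t-1}+a_t$.
> 2. Set $x_t=\mathrm{Slide}\big((A_{t-1}y_{t-1}+a_tb_{t-1})/A_t\big)$ and draw $g_t$ at $x_t$ by (8).
> 3. Set $b_t=\Pi(b_{t-1}-a_tg_t)$ and $y_t=x_t+(a_t/A_t)(b_t-b_{t-1})$.
>
> **Return** $y_N$.

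The next lemma shows that errors contract from one anchor to the next.

**Lemma 3.** *Suppose phase $i<r$ starts with a good anchor, or that $i=0$ and Slide is replaced by the identity. Conditionally on the earlier phases,*

$$\mathbb E[\lambda_JD(x_J)]\le4+\frac\delta2,\qquad \mathbb P\Big(\|\hat g_J-\nabla\ell(x_J)\|>\frac{G_{i+1}}2\Big)\le\frac1{100(r+1)}.$$

For the last phase we use the following form of the standard potential argument.

**Lemma 4.** *Let $F$ be convex with $L$-Lipschitz gradient, let $x^\star\in\mathbb B$ be any point, and put*

$$\Psi(A,y,b)=A\big(F(y)-F(x^\star)\big)+\tfrac12\|b-x^\star\|^2.$$

*Let $A\ge0$, $a>0$, $A'=A+a$ and $\bar x=(Ay+ab)/A'$. Suppose $\langle\nabla F(x),x-\bar x\rangle\le0$ and $\mathbb Eg=\nabla F(x)$, and let $b'=\Pi(b-ag)$. Then $\mathbb E\Psi(A',y',b')-\Psi(A,y,b)$ is at most*

*(a) $a^2\,\mathbb E\|g-\nabla F(x)\|^2$, if $2La^2\le A'$ and $y'=x+(a/A')(b'-b)$;*

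*(b) $\frac12a^2\,\mathbb E\|g\|^2$, if $y'=x$.*

**Theorem 3.** *For $\kappa\ge324$, Algorithm 1 returns an $\epsilon$-optimal point with probability at least $0.9$. Its batch sizes never increase, and it makes at most $r$ cuts. It takes at most $3(r+1)N$ steps and uses at most $C(r+1)^4(\sqrt\kappa+\kappa^{1/(2r+2)}S)$ samples.*

### 4.3 Implementing the test

The exponent does not depend on tests being free. To test $(x,K)$ from data, draw an odd number $k$ of pilot batches of size $K$. Declare a pass if most of their gradients have norm greater than $3s/\sqrt K$.

**Corollary 3.** *Fix $r$, multiply each $K^{(i)}$ by $25$, and use this test with a suitable $k=O(\log\kappa)$. With probability at least $0.8$, every step of Algorithm 1 satisfies (2) and its output is $\epsilon$-optimal. Including the pilots, it uses $O\big((\sqrt\kappa+\kappa^{1/(2r+2)}S)\log^2\kappa\big)$ samples.*

## 5 Adaptive Weights for Unrestricted Batch Sizes

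When cuts are unlimited, tilting is unnecessary. It is enough to give each batch a weight proportional to its size. The query point of an accelerated method depends on that weight, so we choose the two together by bisection.

In this section we use units with $R=1$ and $\epsilon=70$. Define $s$ and $N$ as before, and let $K(a)=\lceil s^2a\rceil$.

> **Algorithm 2: Big batch SGD with unlimited cuts**
>
> Set $A_0=0$ and $y_0=b_0=0$. For $t=1,2,\dots$, while $A_{t-1}<1/2$:
> 1. Let $x(a)=(A_{t-1}y_{t-1}+ab_{t-1})/(A_{t-1}+a)$. Say that $a$ passes if $(x(a),K(a))$ passes.
> 2. If $t/N^2$ passes, set $a_t=t/N^2$ and call the iteration *regular*.
> 3. Otherwise, if $a=1$ fails, **return** $x(1)$. If it passes, bisect $[t/N^2,1]$ down to width at most $N^{-4}$, keeping a failing left endpoint and a passing right endpoint. Let $a_t$ be the right endpoint.
> 4. Set $A_t=A_{t-1}+a_t$ and $x_t=x(a_t)$. Draw $g_t=\nabla\ell_{\mathcal B}(x_t)$ with $|\mathcal B|=K(a_t)$, and set $b_t=\Pi(b_{t-1}-a_tg_t)$.
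> 5. Set $y_t=x_t+(a_t/A_t)(b_t-b_{t-1})$ if the iteration is regular, and $y_t=x_t$ otherwise.
>
> **Return** the last $y_t$.

**Theorem 4.** *For $\kappa\ge324$, Algorithm 2 returns an $\epsilon$-optimal point with probability at least $0.9$. It takes $O(\sqrt\kappa)$ steps and uses at most $C(\sqrt\kappa+S)$ samples.*

By Theorem 2 and Corollary 1, both counts are optimal up to constants.

## 6 Conclusion

A constant signal-to-noise ratio is compatible with optimal sample complexity, and so is a nondecreasing batch size. Imposing both multiplies the noise term by $\sqrt\kappa$, and allowing $r$ cuts reduces this factor to $\kappa^{1/(2r+2)}$. No choice of stepsizes or directions avoids the loss.

These are worst-case results in high dimension. Algorithm 1 is designed to prove tightness, and we have not evaluated it empirically. We leave open the sharp polynomial dependence on $r$, and a matching upper bound for strongly convex problems whose initial gap is much larger than $\epsilon$.

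---

# Supplementary Material

## A Proof of Lemma 1

We use standard facts about the Moreau envelope. Let $h$ be convex and $G$-Lipschitz, and let $H(x)=\min_y\{h(y)+\frac\Lambda2\|x-y\|^2\}$. Then $H$ is convex and $G$-Lipschitz, its gradient is $\Lambda$-Lipschitz, and $h-G^2/(2\Lambda)\le H\le h$. The minimizing $y$ lies within $G/\Lambda$ of $x$.

Here $\Lambda=16m^2$, and every $\phi_j$ is $\sqrt{2m}$-Lipschitz. This gives the stated smoothness and strong convexity, together with

$$h_m(x)-\tfrac1{16}\le\Phi(x)-\tfrac1{16}\|x\|^2\le h_m(x). \tag{11}$$

The point $x^\circ=-2\sum_j\sqrt{w_j}\,u_j$ has $\|x^\circ\|\le2$ and $h_m(x^\circ)\le-2$. Therefore $\min\Phi\le-7/4$. Since $\Phi(x)\ge\|x\|-4-1/16$, the minimizer has norm at most $3$.

We next claim that

$$h_k(x)>\phi_j(x)+\tfrac1{4m}\ \text{ for all }j>k\quad\Longrightarrow\quad\Phi=\Phi_k\text{ near }x. \tag{12}$$

Let $y$ attain the minimum defining $\Phi_k(x)$. Each $\phi_j$ changes by at most $2m/\Lambda=1/(8m)$ between $x$ and $y$. The hypothesis therefore gives $h_m(y)=h_k(y)$, so $\Phi(x)\le\Phi_k(x)$. The reverse inequality always holds. Since the hypothesis is an open condition, (12) follows.

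Now let $x$ be $k$-blind. Then

$$|\phi_j(x)+j/m|\le\frac{\|x\|}{20m}\qquad(j>k). \tag{13}$$

**(a)** If $\|x\|>5$, then $\phi_0(x)-\phi_j(x)\ge\frac{19}{20}\|x\|-4>\frac34$ for every $j>k$. Apply (12).

**(b)** If $\|x\|\le5$, then (13) gives $\phi_{k+1}(x)-\phi_j(x)\ge1/(2m)$ for every $j>k+1$. Apply (12) with $k+1$ in place of $k$. The weights are nonincreasing and at most $1$, so $h_{k+1}$ is $w_{k+1}^{-1/2}$-Lipschitz. Hence

$$\|\nabla\Phi(x)\|\le w_{k+1}^{-1/2}+\tfrac58\le2w_{k+1}^{-1/2}.$$

**(c)** By (11), and by (13) with $j=m$,

$$\Phi(x)\ge-1-\tfrac1{16}-\tfrac1{20}\|x\|+\tfrac1{16}\|x\|^2\ge-1-\tfrac1{16}-\tfrac1{100}>-\tfrac54.$$

Since $\min\Phi\le-7/4$, the gap exceeds $1/2$. ∎

## B Proof of Theorem 2

By Lemma 1, the objective in (5) has a minimizer of norm at most $R$, and its smoothness constant is at most $306m^2\epsilon/R^2\le L$. Also $V\equiv\sigma^2$. So both assumptions hold. Below we write points in the coordinates $3x/R$.

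Let $Q$ bound the number of operations. Draw $(u_1,\dots,u_m)$ uniformly among orthonormal frames, independently of the data and of the method's random seed.

**Simulated runs.** Fix the data, the seed and a string $\beta\in\{0,1\}^Q$. Simulate the method for at most $Q$ operations, keeping a counter $k$ that starts at $0$:

- Answer the tests with successive bits of $\beta$.
- At a step with point $x$, first increase $k$ by one if $\|x\|\le5$ and $k<m$. Then answer using $\Phi_k$ in place of $\Phi$.

The simulation does not check whether steps pass. It stops if the method is undefined on the simulated history.

Consider a given step, or the output. The event that the counter equals $k$ just before it depends only on $u_1,\dots,u_k$. On that event, so does the proposed point $x$. Given these vectors, each $u_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. The spherical cap bound gives

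$$\mathbb P\big(|\langle u_j,x\rangle|>\xi\|x\|\ \big|\ u_1,\dots,u_k\big)\le2e^{-(d-m)\xi^2/2}.$$

Choose $d$ so that $2^{Q+1}(Q+1)m\,e^{-(d-m)\xi^2/2}\le1/10$. By a union bound, with probability at least $0.9$, every step point and every output in all $2^Q$ simulations is $k$-blind for the counter value $k$ at which it is proposed. Call this event $\mathcal E$.

**The real run.** Let $\beta$ be the string of test answers in the real run, padded to length $Q$. On $\mathcal E$, parts (a) and (b) of Lemma 1 show by induction that the real run equals the simulation for $\beta$. Indeed, at each step the real and simulated losses agree near the query point. This argument does not depend on what the tests ask or on which local information is returned.

With probability at least $2/3-1/10$, the event $\mathcal E$ holds and the output is $\epsilon$-optimal. By Lemma 1(c), the counter has then reached $m$.

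Let $t_j$ be the step that raises the counter to $j$. By Lemma 1(b), the gradient of $\ell$ at that step has norm at most $12\epsilon/(R\sqrt{w_j})$. The step passes (3), so

$$K_{t_j}\ge\frac{\tau\sigma^2R^2w_j}{144\epsilon^2}.$$

This is (6). Averaging over frames gives a fixed frame for which (6) holds with probability at least $1/2$. ∎

## C Proof of Corollary 1

Theorem 2 with $w_j=1/m$ gives the bound on $n_\infty$, and also $n_r\ge m$.

For the remaining bound, let $j_i=\lfloor m^{i/(r+1)}\rfloor$ for $0\le i\le r+1$, and take

$$w_j=\frac1{2m}+\frac1{2(r+1)}\sum_{i=0}^r\frac{\mathbf 1\{j\le j_i\}}{j_i}.$$

These weights satisfy (4). Consider a run in which (6) holds.

Each decrease in the subsequence $K_{t_1},\dots,K_{t_m}$ requires a different cut, so there are at most $r$ such decreases. The $r+1$ index intervals $[j_i,j_{i+1}]$ share no adjacent pair of indices. The subsequence is therefore nondecreasing on one of them.

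For that $i$, every $j\le j_{i+1}$ satisfies $K_{t_j}\ge\tau Sw_{j_i}/144$. For $j\le j_i$ this follows from (6) and the ordering of the weights. For larger $j$ it follows from monotonicity on the interval. Hence

$$\sum_tK_t\ge\frac{\tau S}{144}\cdot\frac{j_{i+1}}{2(r+1)j_i}\ge\frac{\tau S\,m^{1/(r+1)}}{576(r+1)},$$

where we used $\lfloor a\rfloor\ge a/2$ for $a\ge1$. Since $m\ge\sqrt\kappa/36$, the lower bounds of Theorem 1 follow. ∎

## D Proof of Corollary 2

In (5), $\nabla\ell_{\mathcal B}(x)=\nabla\ell(x)+\bar z_{\mathcal B}$, where $\bar z_{\mathcal B}$ is the batch mean. The sample variance is $V_{\mathcal B}=(K-1)^{-1}\sum_{z\in\mathcal B}\|z-\bar z_{\mathcal B}\|^2$. Neither quantity depends on $x$.

Both $K\|\bar z_{\mathcal B}\|^2/\sigma^2$ and $V_{\mathcal B}/\sigma^2$ are normalized chi-squared variables, with mean $1$ and variance at most $2/d$. Put $\eta=(1-\theta)/4$. The number of blocks is bounded independently of $d$. For large $d$, Chebyshev's inequality therefore shows that with probability at least $0.95$ every block satisfies

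$$\sqrt K\,\|\bar z_{\mathcal B}\|\le(1+\eta)\sigma,\qquad \sqrt{V_{\mathcal B}}\ge(1-\eta)\sigma.$$

On this event, every allowed step has

$$\theta\sqrt K\,\|\nabla\ell(x)\|\ge\big(1-\eta-\theta(1+\eta)\big)\sigma\ge\tfrac12(1-\theta)\sigma.$$

This is (3) with the stated value of $\tau$. Since $2/3-1/10-1/20>1/2$, the proofs in Sections B and C apply. ∎

## E Proof of Lemma 2

By convexity,

$$\langle\nabla\ell(q),x-x^\star\rangle\le\ell(x)-\ell(q)+D(q)\le\ell(x)-\ell^\star+D(q).$$

Multiplying by $\lambda\le1$ gives

$$\langle v,x-x^\star\rangle\le\ell(x)-\ell^\star+\delta. \tag{14}$$

Both inequalities in (9) follow from (14) and $\ell(x)-\ell^\star\le D(x)$. They also hold in phase $0$, where $v=0$.

Suppose the anchor is good, and write $G=G_i\ge1$. Then $\langle v,u\rangle\ge G/2$ and $\|v\|\le3G/2$. In particular $\|\nabla\ell(q)\|\ge G/2$, so $q$ passes by (7).

The far endpoint in Slide has the form $x=b+tu$ with $b\in\mathbb B$ and $t\ge W$. Smoothness gives $\ell(b)-\ell^\star\le2L$. By convexity and (14),

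$$t\langle\nabla\ell(x),u\rangle\ge\ell(x)-\ell(b)\ge\langle v,x-x^\star\rangle-\delta-2L\ge\frac{tG}2-3G-\epsilon-2L\ge\frac{tG}4.$$

Thus $\|\nabla\ell(x)\|\ge G/4$. The far endpoint passes, so Slide does not give up.

If Slide returns $y$ itself, (10) is trivial. Otherwise the returned point $x$ lies within $1/(10L)$ of a failing point. By (7) and smoothness,

$$\|\nabla\ell(x)\|\le\frac G{20}+\frac1{10}\le\frac{3G}{20}.$$

Consequently $\langle\nabla F(x),u\rangle\le3G/20-G/6<0$. Since $x-y\in\mathbb R_+u$, this proves (10). ∎

## F Proof of Lemma 3

Decompose

$$\lambda_tg_t=\lambda_t\hat g_t+\lambda_t\big(\nabla\ell(x_t)-\hat g_t\big)-\tfrac13\lambda_tv+\lambda_t\big(g_t-\nabla F(x_t)\big).$$

The four terms have root mean square norms at most $G_{i+1}$, $G_i/20$, $G_i/2$ and $G_i/18$. Therefore $\mathbb E\|\lambda_tg_t\|^2\le4G_{i+1}^2\le4T$.

Projection is nonexpansive, so

$$\|b_{t+1}-x^\star\|^2\le\|b_t-x^\star\|^2-\frac2T\lambda_t\langle g_t,b_t-x^\star\rangle+\frac{\|\lambda_tg_t\|^2}{T^2}.$$

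The estimate $g_t$ is drawn after $x_t$ and $\lambda_t$ are fixed. Taking expectations and summing gives

$$\frac1T\sum_{t=1}^T\mathbb E\big[\lambda_t\langle\nabla F(x_t),b_t-x^\star\rangle\big]\le\frac52.$$

By (10) and then (9),

$$\langle\nabla F(x_t),b_t-x^\star\rangle\ge\langle\nabla F(x_t),x_t-x^\star\rangle\ge\tfrac23D(x_t)-\tfrac\delta3.$$

Since $\lambda_t\le1$, we obtain $\mathbb E[\lambda_JD(x_J)]\le15/4+\delta/2$. This proves the first claim.

The index $J$ is independent of the batches, so (7) gives $\mathbb E\|\hat g_J-\nabla\ell(x_J)\|^2\le G_i^2/(400(r+1))$. The second claim follows from Markov's inequality and $G_{i+1}\ge G_i$. ∎

## G Proof of Lemma 4

Convexity and the sign condition give

$$\begin{aligned}A'F(x)-AF(y)-aF(x^\star)&\le A'\langle\nabla F(x),x-\bar x\rangle+a\langle\nabla F(x),b-x^\star\rangle\\&\le a\langle\nabla F(x),b-x^\star\rangle.\end{aligned} \tag{15}$$

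For (b), add the inequality

$$\tfrac12\|b'-x^\star\|^2\le\tfrac12\|b-x^\star\|^2-a\langle g,b-x^\star\rangle+\tfrac12a^2\|g\|^2$$

to (15) and take expectations.

For (a), smoothness and $2La^2\le A'$ give

$$A'F(y')\le A'F(x)+a\langle\nabla F(x),b'-b\rangle+\tfrac14\|b'-b\|^2.$$

The optimality condition for the projection gives

$$a\langle g,b'-x^\star\rangle\le\tfrac12\|b-x^\star\|^2-\tfrac12\|b'-x^\star\|^2-\tfrac12\|b'-b\|^2.$$

Put $e=g-\nabla F(x)$. Combining these two inequalities with (15),

$$\begin{aligned}\Psi(A',y',b')-\Psi(A,y,b)&\le-a\langle e,b'-x^\star\rangle-\tfrac14\|b'-b\|^2\\&\le-a\langle e,b-x^\star\rangle+a^2\|e\|^2.\end{aligned}$$

The first term on the last line has mean zero. ∎

## H Proof of Theorem 3

**Validity and cost.** Every step is taken at a point that has passed the test at the current batch size. The sizes satisfy $K^{(0)}\ge\dots\ge K^{(r)}$. Each call to Slide uses at most $2+\lceil\log_2(10LW)\rceil$ tests. So Algorithm 1 is a big batch method with at most $r$ cuts.

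Phase $i$ has at most $\min(N,2M^{i+1})$ iterations, each with at most three steps. The total number of samples is therefore at most

$$3(r+1)\big(800(r+1)Ms^2+N\big).$$

In our units, $L=100(r+1)\kappa$ and $\sigma^2=10^4(r+1)^2S$. Hence $N\le30\sqrt{(r+1)\kappa}$ and $M\le30\kappa^{1/(2r+2)}$. This gives the stated cost.

**Phase 0.** All points tested in this phase lie in $\mathbb B$. If such a point $y$ fails, then (7) gives $\ell(y)-\ell^\star\le2\|\nabla\ell(y)\|\le1/10$, so the output is correct. It therefore suffices to bound the failure probability of the process that ignores the tests in phase $0$. We analyze that process from now on.

**The last phase.** Suppose its anchor is good, or that $r=0$. Let $\bar x_t$ be the argument of Slide. Then

$$y_t=\frac{A_{t-1}y_{t-1}+a_tb_t}{A_t}+(x_t-\bar x_t).$$

By induction, $y_t$ and $\bar x_t$ stay in $\mathbb B+\mathbb R_+u$, so (10) applies throughout.

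We have $A_t=t(t+1)/(2N^2)$ and $L\le N^2/4$. Thus $2La_t^2\le A_t$, $A_N\ge1/2$ and $\sum_ta_t^2\le1/N$. The variance of $g_t$ is at most $G_r^2/360\le N/360$. Summing Lemma 4(a) gives $\mathbb E[F(y_N)-F(x^\star)]\le2$. By (9), conditionally on the earlier phases,

$$\mathbb E[\ell(y_N)-\ell^\star]\le3+\delta/2. \tag{16}$$

**Combining the phases.** Let $E_i$ be the event that phase $i$ is reached and all anchors so far are good. Put $\delta_0=0$. For $i<r$, let $\delta_{i+1}$ be the value of $\lambda_JD(x_J)$ in phase $i$. Finally, let $\delta_{r+1}=\ell(y_N)-\ell^\star$.

These variables are nonnegative, and $E_{i+1}\subseteq E_i$. Lemma 3 and (16) give, by induction,

$$\mathbb E[\delta_{i+1}\mathbf 1_{E_i}]\le4+\tfrac12\,\mathbb E[\delta_i\mathbf 1_{E_i}]\le8\qquad(0\le i\le r).$$

Say that phase $i$ *errs* if $E_i$ holds and one of the following occurs:

- $\delta_{i+1}>\epsilon$;
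- $i<r$ and $\|\hat g_J-\nabla\ell(x_J)\|>G_{i+1}/2$.

By Markov's inequality and Lemma 3, each phase errs with probability at most $9/(100(r+1))$. With probability at least $0.91$, no phase errs.

On that event, consider a phase $i<r$ for which $E_i$ holds. If it returns $x_J$, then $\lambda_J=1$ and $\ell(x_J)-\ell^\star\le\delta_{i+1}\le\epsilon$. Otherwise the new anchor has $\delta=\delta_{i+1}\le\epsilon$ and

$$\|v-G_{i+1}u\|=\lambda_J\|\nabla\ell(x_J)-\hat g_J\|\le G_{i+1}/2.$$

The new anchor is therefore good. By Lemma 2 the method does not give up, and $E_{i+1}$ holds. If the last phase is reached, its output has gap $\delta_{r+1}\le\epsilon$. ∎

## I Proof of Corollary 3

By Chebyshev's inequality, each pilot gradient is within $2s/\sqrt K$ of $\nabla\ell(x)$ with probability at least $3/4$. By Hoeffding's inequality, most pilots are this accurate except with probability $e^{-k/8}$.

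Suppose most pilots are accurate. A declared pass then implies $\|\nabla\ell(x)\|>s/\sqrt K$, and hence (3). A declared failure implies $\|\nabla\ell(x)\|\le5s/\sqrt K$. For $K=25K^{(i)}$, this is the implication in (7), which is the only property of the test used in the accuracy analysis.

Consider the modified process that uses the exact test whenever most pilots are inaccurate. All its steps satisfy (3), and the proof of Theorem 3 applies to it.

There are at most $Q=O(\sqrt\kappa\log\kappa)$ tests. For $k\ge8\log(10Q)$, the real and modified processes agree with probability at least $0.9$. Each iteration uses $O(\log\kappa)$ tests of $k$ batches each, which gives the stated cost. ∎

## J Proof of Theorem 4

Since $a_t\ge t/N^2$, we have $A_t\ge t(t+1)/(2N^2)$. The loop therefore ends within $N$ iterations, each of which uses $O(\log N)$ tests. Since $a_t\le1$, the final value of $A_t$ is at most $3/2$. The number of samples is at most

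$$\sum_t\lceil s^2a_t\rceil\le\tfrac32s^2+N\le C(S+\sqrt\kappa).$$

All iterates lie in $\mathbb B$. A batch of size $K(a)$ has variance at most $1/a$. If $a$ fails, then $\|\nabla\ell(x(a))\|\le a^{-1/2}$. In particular, a point returned in line 3 has gap at most $2$.

We apply Lemma 4 with $F=\ell$ and $x=\bar x=x_t$. The weight $a_t$ is fixed before the batch is drawn. In a regular iteration we have $2La_t^2\le A_t$, so by part (a) the potential increases by at most $a_t$ in conditional expectation.

In any other completed iteration, let $a^-$ be the final failing endpoint. Then $a^-\ge a_t-N^{-4}\ge a_t/2$. For $a\ge N^{-2}$,

$$\|x'(a)\|\le\frac{2A_{t-1}}{(A_{t-1}+a)^2}\le\frac1{2a}\le\frac{N^2}2.$$

Using $L\le N^2/4$, we obtain

$$\|\nabla\ell(x_t)\|\le\|\nabla\ell(x(a^-))\|+L\|x_t-x(a^-)\|\le\sqrt{2/a_t}+\tfrac18.$$

Since $a_t\le1$, it follows that $\mathbb E\|g_t\|^2\le4/a_t$, conditionally on the past. By part (b), the potential increases by at most $2a_t$ in conditional expectation.

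Thus $\Psi(A_t,y_t,b_t)-2A_t$ is a supermartingale with initial value at most $1/2$. At the bounded stopping time of the algorithm,

$$\mathbb E\big[A_t(\ell(y_t)-\ell^\star)\big]\le\tfrac12+3.$$

If the loop ends normally, then $A_t\ge1/2$. By Markov's inequality, the probability that it ends normally with gap greater than $\epsilon=70$ is at most $3.5/35=0.1$. ∎
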